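# On the Rate of Convergence of Quasi-Newton Methods under a Local Error Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Broyden's method for a system $F(x)=0$, where $F:R^n\to R^m$ has a Lipschitz continuous Jacobian, and the BFGS method for the case $F=\nabla f$. Their classical superlinear convergence theorems require a nonsingular Jacobian at the solution. We show that a local error bound is enough, provided the initial point lies in a neighborhood of the solution that depends on the initial matrix. Broyden's method, with the usual safeguard against singular updates, converges Q-superlinearly for almost every initial matrix. Near a local minimizer, the unmodified BFGS and DFP methods with Armijo steps do so for every positive definite initial matrix. The solutions may be nonisolated and $f$ may be nonconvex. Examples show that the dependence on the initial matrix cannot be removed. We also give restart rules that combine these rates with global convergence to stationarity.

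## 1 Introduction

Let $F:R^n\to R^m$ be continuous. This paper is concerned with the equation

$$F(x)=0, \tag{1}$$

whose solution set $X^*$ is assumed to be nonempty. An important case is $F=\nabla f$, where $f:R^n\to R$ is to be minimized.

Quasi-Newton methods solve (1) without evaluating $F'$. The best known are Broyden's method [4] for equations and the BFGS method for minimization. Their superlinear convergence was established in [5, 9, 19], and explicit rates were obtained more recently [13, 21]. These results assume that $F'(x^*)$ is nonsingular at the solution $x^*$. They therefore exclude problems whose solutions are not isolated, such as models with a continuous symmetry or with more parameters than data. For the Levenberg-Marquardt method (LMM), Yamashita and Fukushima [23] replaced nonsingularity by the following weaker condition.

**Definition 1.1** *The residual $\|F(x)\|$ is a local error bound at $x^*\in X^*$ if, for some $c>0$, we have $c\,\mathrm{dist}(x,X^*)\le\|F(x)\|$ for all $x$ near $x^*$.*

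For example, the gradient of $f(u,v)=\frac12(u-v^2)^2$ satisfies this condition at every minimizer. Yet the Hessian is singular there, and $f$ is not convex on any neighborhood of a minimizer. At a local minimizer of a smooth function, the condition is equivalent to the Polyak-Łojasiewicz inequality; see [20] and Lemma 3.1.

It was proposed in [23] that the error bound is the real source of the fast convergence of Newton-type methods. This has been confirmed for many regularized methods that use the Jacobian, or an approximation whose error tends to zero [10, 14, 20]. Regularization matters in these results, since Newton's method itself can fail under an error bound [20]. The classical quasi-Newton methods have no regularization, and their matrices need not converge to the Jacobian.

Less is known about secant updates. The closest work is that of Martínez and Fernández [16], whose secant version of the LP-Newton method converges superlinearly to possibly nonisolated solutions by solving a linear program at each iteration. Fernández [11] uses secant updates within stabilized SQP, and Walker and Watson [22] treat underdetermined systems of full row rank. For certain singular problems without an error bound, Broyden's method is known to converge only linearly [8, 15].

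We show that the classical methods themselves converge superlinearly under an error bound. Suppose that $F'$ is Lipschitz continuous near $x^*$ and that the error bound holds there. Let $r=\mathrm{rank}\,F'(x^*)$. For initial points in a neighborhood of $x^*$ that depends on the initial matrix, we prove the following.

(a) Broyden's method, with a safeguard against singular updates, converges Q-superlinearly for any $m,n$ and almost every initial matrix. For initial matrices near the pseudoinverse of $F'(x^*)$, the safeguard is inactive and the convergence is $2r$-step quadratic.

(b) If $x^*$ is a local minimizer of $f$, then BFGS, DFP and all methods between them converge Q-superlinearly for every positive definite initial matrix, and
$$\|\nabla f(x^k)\|\le (Cr/k)^{k/2}\|\nabla f(x^0)\|.$$
This holds with Armijo steps, and also with Wolfe steps if $x^*$ is a global minimizer. Neither $C$ nor the radius of the neighborhood depends on $n$.

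To our knowledge, (b) is the first superlinear convergence theorem for the unmodified BFGS method at nonisolated minimizers of nonconvex functions.

Both results rest on one observation. The error bound forces $F(x)$ to lie almost in the range of the Jacobian at a nearby solution. The columns of a secant correction are combinations of values of $F$, so the part of the quasi-Newton matrix orthogonal to that range hardly changes. This part completes the Jacobian to a nonsingular matrix that fits the secant pairs with summable relative errors.

Section 2 makes this precise and proves (a). Section 3 proves (b), and shows that BFGS may converge only linearly if its matrices degenerate. Section 4 obtains global convergence by means of restarts. Section 5 gives two applications.

## 2 The Superlinear Rate of Convergence of Broyden's Method

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $N(x,b)$ for the closed ball with center $x$ and radius $b$. For a sequence $\{x^k\}$, put

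$$F_k:=F(x^k),\qquad s^k:=x^{k+1}-x^k,\qquad y^k:=F_{k+1}-F_k .$$

The letter $C$ denotes a positive constant that may change from line to line.

**Assumption 2.1** *There are $x^*\in X^*$, $b,c\in(0,1]$ and $L\ge1$ such that $F$ is continuously differentiable on $N(x^*,b)$ and, for all $x,x'$ in this ball,*

(a) *$\|F'(x)\|\le L$ and $\|F'(x)-F'(x')\|\le L\|x-x'\|$;*

(b) *$c\,\mathrm{dist}(x,X^*)\le\|F(x)\|$.*

For a solution $z$ in this ball, let $\Pi(z)$ be the orthogonal projector onto $(\mathrm{range}\,F'(z))^\perp$. Put $A_*:=F'(x^*)$, $\Pi_*:=\Pi(x^*)$ and $r:=\mathrm{rank}\,A_*$. The constancy of the rank in the next lemma is due to Behling and Iusem [2].

**Lemma 2.1** *Let Assumption 2.1 hold. Let $x\in N(x^*,b/2)$ and $z,z'\in X^*\cap N(x^*,b/3)$. Then*

(a) *$\|\Pi(z)F(x)\|\le (2L/c)\|x-z\|\,\|F(x)\|$;*

(b) *$\|\Pi(z)-\Pi(z')\|\le(4L/c)\|z-z'\|$, and $\mathrm{rank}\,F'(z)=r$ if $\|z-x^*\|<c/(4L)$;*

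(c) *every nonzero singular value of $F'(z)$ is at least $c$.*

**Proof.** (a) Let $\bar x$ be a solution nearest to $x$. Then $\bar x\in N(x^*,b)$ and $\|\bar x-z\|\le2\|x-z\|$. Since $\Pi(z)F'(z)=0$,

$$\|\Pi(z)F(x)\|\le\|F(x)-F(\bar x)-F'(z)(x-\bar x)\|\le 2L\|x-z\|\,\|x-\bar x\|.$$

Now apply the error bound.

(b) Put $x=z'+tv$ in (a), divide by $t$ and let $t\downarrow0$. Since $v$ is arbitrary, we get $\|\Pi(z)(I-\Pi(z'))\|\le(2L/c)\|z-z'\|$. The same holds with $z$ and $z'$ exchanged. The estimate follows from

$$\Pi(z)-\Pi(z')=\Pi(z)(I-\Pi(z'))-(I-\Pi(z))\Pi(z').$$

Orthogonal projectors at distance less than one have equal rank.

(c) Let $v$ be a unit vector orthogonal to $\ker F'(z)$, and let $z_t$ be a solution nearest to $z+tv$. Then $\|z_t-z\|\le2t$, so $F'(z)(z_t-z)=O(t^2)$ and hence $v^T(z_t-z)=O(t^2)$. Thus $\mathrm{dist}(z+tv,X^*)\ge t-O(t^2)$. The error bound gives $\|F'(z)v\|\ge c$. □

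If $r=0$, part (a) shows that $F$ vanishes near $x^*$, so we assume $r\ge1$. The next lemma constructs the nonsingular matrix described in the introduction.

**Lemma 2.2** *Let $m=n$, let Assumption 2.1 hold, and let $\beta\ge1$ and $q\in(0,1)$. There are $\eta_0,C>0$, depending only on $b,c,L,\beta,q$, with the following property. Let $1\le K\le\infty$, $\eta\le\eta_0$ and $x^0\in N(x^*,b/4)$. Suppose that, for $0\le k<K$,*

$$0<\|s^k\|\le\eta q^k,\qquad \|B_k\|\le\beta,\qquad B_ks^k=-\alpha_kF_k,\qquad \alpha_k\ge1/\beta, \tag{2}$$

$$B_{k+1}-B_k=y^k(u^k)^T+B_ks^k(v^k)^T,\qquad \|u^k\|,\|v^k\|\le\beta/\|s^k\|. \tag{3}$$

*Then there are $z\in X^*$ and a matrix $W$ such that, with*

$$A:=F'(z),\qquad \Pi:=\Pi(z),\qquad M:=A+W^TW,$$

*we have for all $k<K$*

$$\|x^k-z\|+\|W-\Pi B_k\|_F\le C\eta q^k, \tag{4}$$

$$\|y^k-As^k\|+\|Ws^k\|+\|y^k-Ms^k\|\le C\eta q^k\|s^k\|. \tag{5}$$

*If $B_0=I$, then also*

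$$\|M-(A_*+\Pi_*)\|\le C(\eta+\|x^0-x^*\|). \tag{6}$$

**Proof.** By (2), $\|F_k\|\le\beta^2\|s^k\|$. If $K=\infty$, let $z:=\lim x^k$, which is then a solution. If $K<\infty$, let $z$ be a solution nearest to $x^K$. The error bound at $x^{K-1}$ gives $\|x^K-z\|\le(1+\beta^2/c)\|s^{K-1}\|$.

In both cases, $x^k$ and $x^{k+1}$ lie within $C\eta q^k$ of $z$ for $k<K$. For small $\eta_0$, all these points belong to $N(x^*,b/3)$. Assumption 2.1 (a) and Lemma 2.1 (a) yield

$$\|\Pi y^k\|\le\|y^k-As^k\|\le C\eta q^k\|s^k\|,$$

$$\|\Pi B_ks^k\|=\alpha_k\|\Pi F_k\|\le C\eta q^k\|B_ks^k\|\le C\eta q^k\|s^k\|.$$

By (3), $\|\Pi(B_{k+1}-B_k)\|_F\le C\eta q^k$. Define $W:=\Pi B_K$ if $K<\infty$, and $W:=\lim\Pi B_k$ otherwise. Summation gives (4). Estimate (5) follows from $\|W\|\le C$ and

$$\|Ws^k\|\le\|\Pi B_ks^k\|+\|W-\Pi B_k\|\,\|s^k\|.$$

If $B_0=I$, then $\|W^TW-\Pi\|\le C\eta$, and (6) follows from Lemma 2.1 (b). □

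Our methods stop when they reach a solution. If this happens at $x^K$, the estimates below hold up to that index, by Lemma 2.2 with this $K$. We therefore describe only infinite runs. We will often use the following fact.

**Lemma 2.3** *If $\|F_{k+1}\|/\|F_k\|\to0$ and $\|s^k\|=O(\|F_k\|)$, then $\{x^k\}$ converges to a solution $z$. If $F$ is Lipschitz continuous near $z$, the convergence is Q-superlinear.*

**Proof.** The steps are summable, and $\|x^{k+1}-z\|=O(\|F_{k+1}\|)=o(\|F_k\|)=o(\|x^k-z\|)$. □

We now state Broyden's method in inverse form. Given $x^0$ and an $n\times m$ matrix $H_0$, compute

$$s^k=-H_kF_k,\qquad p^k=H_kF_{k+1},\qquad \tau_k=\frac{(s^k)^Tp^k}{\|s^k\|^2},\qquad H_{k+1}=H_k-\frac{\theta_k\,p^k(s^k)^TH_k}{(1+\theta_k\tau_k)\|s^k\|^2}. \tag{7}$$

Here $\theta_k=1$ if $|1+\tau_k|\ge1/4$, and $\theta_k=1/2$ otherwise. In either case $|1+\theta_k\tau_k|\ge1/4$. The choice $\theta_k=1$ is Broyden's update, and the alternative is a form of Powell's safeguard against singularity; see [17]. An iteration costs one evaluation of $F$ and $O(mn)$ operations.

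We require only that

$$\mathrm{rank}(A_*H_0A_*)=r. \tag{8}$$

If $A_*=U\Sigma V^T$ is a reduced singular value decomposition, (8) says that $\det(V^TH_0U)\ne0$. Hence it holds for almost every $H_0$.

**Theorem 2.1** *Let Assumption 2.1 and (8) hold. There are $\varepsilon,C>0$, depending on $F$, $x^*$ and $H_0$, such that for every $x^0\in N(x^*,\varepsilon)$ the iterates (7) converge Q-superlinearly to a solution of (1), and*

$$\|F(x^k)\|\le(C/k)^{k/2}\|F(x^0)\|\qquad\forall k\ge1. \tag{9}$$

**Proof.** We first reduce the problem to a square system. By (8), $H_0$ is injective on the range of $A_*$. Lemma 2.1 (a) with $z=x^*$ then gives $\|H_0F(x)\|\ge\|F(x)\|/C$ near $x^*$. Thus $H_0F$ has the same zeros as $F$ near $x^*$, has comparable norm there, and satisfies Assumption 2.1 with other constants. By (8) again, the kernel and the range of $H_0A_*$ meet only at $0$.

Method (7) for $H_0F$ with initial matrix $I$ has the same iterates as the original method. We may therefore assume that $m=n$, $H_0=I$ and $\ker A_*\cap\mathrm{range}\,A_*=\{0\}$. Since $A_*$ and $\Pi_*$ have orthogonal ranges, $A_*+\Pi_*$ is nonsingular. Let $\kappa\ge1$ bound the norm of its inverse.

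By the Sherman-Morrison formula, the matrices $B_k:=H_k^{-1}$ satisfy

$$B_{k+1}=B_k+\theta_k\frac{(y^k-B_ks^k)(s^k)^T}{\|s^k\|^2},\qquad |\det B_k|\ge4^{-k}.$$

In particular (3) holds. Put $\bar D:=\sqrt n(L+3)+1$ and $\beta:=\bar D+L+2$. We prove by induction that

$$\|B_k\|\le\beta,\qquad \|s^k\|\le\Gamma2^{-k}\|F_0\|, \tag{10}$$

where $\Gamma\ge1$ is chosen below and depends only on $n,L,\kappa$. This is clear for $k=0$.

Suppose that (10) holds for $k<K$. Apply Lemma 2.2 with $q=1/2$ and $\eta=\Gamma\|F_0\|\le\Gamma L\varepsilon$. Define

$$E_k:=B_k-M,\qquad \delta_k:=\frac{\|E_ks^k\|}{\|s^k\|},\qquad \sigma_k:=\frac{\|y^k-Ms^k\|}{\|s^k\|},\qquad D:=\|E_0\|_F+\sum_{k<K}\sigma_k.$$

By (5) and (6), we can choose $\varepsilon$ independently of $K$ so that $\|M\|\le L+2$, $\|M^{-1}\|\le2\kappa$ and $\sum_{k<K}\sigma_k\le1$. Then $D\le\bar D$.

We now use the Frobenius norm argument of [5, 17]. Let $P_k$ be the orthogonal projector onto the span of $s^k$. Then

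$$E_{k+1}=E_k(I-\theta_kP_k)+\theta_k\frac{(y^k-Ms^k)(s^k)^T}{\|s^k\|^2},$$

and hence $\|E_{k+1}\|_F\le(\|E_k\|_F^2-\frac34\delta_k^2)^{1/2}+\sigma_k$. It follows that $\|E_k\|_F\le D$ for $k\le K$, so $\|B_K\|\le\beta$. It also follows that

$$\tfrac34\delta_k^2\le\|E_k\|_F^2-\|E_{k+1}\|_F^2+2D\sigma_k.$$

Summation gives $\sum_{k<K}\delta_k^2\le4D^2$. With $e_k:=\delta_k+\sigma_k$ and $F_{k+1}=y^k-B_ks^k$, we obtain

$$\|F_{k+1}\|\le e_k\|s^k\|,\qquad \sum_{k<K}e_k^2\le9D^2. \tag{11}$$

Next we bound the steps. We have $\|s^k\|\le2\kappa\|Ms^k\|\le2\kappa(\|F_k\|+\delta_k\|s^k\|)$, and therefore

$$\|s^k\|\le4\kappa\|F_k\|\qquad\text{if }\delta_k\le1/(4\kappa). \tag{12}$$

At most $\nu:=64\kappa^2\bar D^2$ indices $k<K$ violate the condition in (12). For these we use $\|B_k^{-1}\|\le\beta^{n-1}4^k$, which holds for all $k\le K$. By (11) and the arithmetic-geometric mean inequality,

$$\|F_K\|\le(4\kappa)^K(\beta^{n-1}4^K)^\nu(9\bar D^2/K)^{K/2}\|F_0\|\le(C_1/K)^{K/2}\|F_0\|,$$

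where $C_1$ depends only on $n,L,\kappa$. Since $\|s^K\|\le\beta^{n-1}4^K\|F_K\|$, the induction is complete if we take

$$\Gamma:=\max\Big\{1,\ \sup_{j\ge1}\beta^{n-1}8^j(C_1/j)^{j/2}\Big\}<\infty.$$

This also proves (9).

Finally, repeat the argument with $K=\infty$. Then $e_k\to0$, and Q-superlinear convergence follows from (11), (12) and Lemma 2.3. □

A good initial matrix gives a multi-step quadratic rate. We use the theorem of Gay [12] that Broyden's method with unit steps solves a nonsingular linear system in $r$ unknowns in at most $2r$ steps, provided its matrices stay nonsingular. The comparison with a linear system in the proof also follows [12]. Let $P_*$ be the orthogonal projector onto $(\ker A_*)^\perp$.

**Theorem 2.2** *Let Assumption 2.1 hold, and let $h>0$ and $\gamma\in(0,1)$. There are $\varepsilon,C>0$ such that, if*

$$\|H_0\|\le h,\qquad \|H_0A_*-P_*\|\le\varepsilon,\qquad x^0\in N(x^*,\varepsilon),$$

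*then the iterates (7) satisfy, for all $k$,*

$$\theta_k=1,\qquad \|s^k\|\le2h\|F_k\|,\qquad \sum_{j\ge0}\frac{\|F_{j+1}\|^2}{\|F_j\|^2}\le\gamma^2,\qquad \|F_{k+2r}\|\le C\|F_k\|^2.$$

**Proof.** For $v\perp\ker A_*$ we have $\|H_0A_*v-v\|\le\varepsilon\|v\|$. Hence, for small $\varepsilon$, the matrix $H_0$ is bounded below by $1/(2L)$ on the range of $A_*$. Moreover, $H_0A_*$ has rank $r$, and the projector onto its range is within $\varepsilon$ of $P_*$. The reduction in the preceding proof therefore applies, with constants that are uniform in $H_0$.

After the reduction, $\|A_*+\Pi_*-I\|\le2\varepsilon$. By (5) and (6), $D\le C\varepsilon$ and $\|B_k-I\|\le C\varepsilon$. For small $\varepsilon$, (11) now gives

$$\|s^k\|\le2\|F_k\|,\qquad |\tau_k|\le2e_k,\qquad \|F_{k+1}\|\le2e_k\|F_k\|\le\tfrac12\|F_k\|,\qquad \sum e_k^2\le C\varepsilon^2.$$

Undoing the reduction gives the first three assertions. It suffices to prove the last one for the reduced system.

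Fix $k$ and apply Lemma 2.2 to the run starting at $x^k$, with $\eta=2\|F_k\|$ and $q=1/2$. Put $G:=A+\Pi B_k$, so that $\|G-I\|\le C\varepsilon$. By (4) and (5), the vector $\rho^j:=y^j-Gs^j$ satisfies $\|\rho^j\|\le C\|F_k\|\,\|s^j\|$ for $j\ge k$. The iteration reads

$$s^j=-B_j^{-1}F_j,\qquad F_{j+1}=F_j+Gs^j+\rho^j,\qquad B_{j+1}-G=(B_j-G)(I-P_j)+\frac{\rho^j(s^j)^T}{\|s^j\|^2}.$$

Let $\hat s^j,\hat F_j,\hat B_j,\hat P_j$ obey the same recursion with $\rho^j=0$, starting from $\hat B_k:=B_k$ and $\hat F_k:=(I-\Pi)F_k$. All $\hat B_j$ are within $C\varepsilon$ of $I$.

The matrices $G$ and $B_k$ map the $r$-dimensional space $S:=B_k^{-1}(\mathrm{range}\,A)$ onto $\mathrm{range}\,A$. By induction, so does each $\hat B_j$, while $\hat F_j\in\mathrm{range}\,A$ and $\hat s^j\in S$. In orthonormal bases of these two spaces, the new recursion is Broyden's method for a nonsingular linear system in $r$ unknowns. Hence $\hat F_l=0$ for some $l\le k+2r$.

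Put $t_j:=\|F_j-\hat F_j\|+\|B_j-\hat B_j\|\,\|F_j\|$. Lemma 2.1 (a) and (4) give $t_k\le C\|F_k\|^2$. For $k\le j<l$ we have

$$\|s^j-\hat s^j\|\le4t_j,\qquad \|P_j-\hat P_j\|\le\frac{\|s^j-\hat s^j\|}{\|s^j\|},\qquad \|F_{j+1}\|\le\|F_j\|\le2\|s^j\|.$$

Subtracting the two recursions yields $t_{j+1}\le C(t_j+\|F_k\|^2)$. Consequently $\|F_{k+2r}\|\le\|F_l\|\le t_l\le C\|F_k\|^2$. □

The classical theory assumes that $H_0^{-1}$ is close to $F'(x^*)$. This hypothesis is not sufficient under an error bound.

**Example 2.1** Let $F(u,v)=(u-v^2,0)^T$, which satisfies Assumption 2.1 at the origin. For $t>0$, take

$$x^0=(0,t)^T,\qquad H_0^{-1}=\begin{pmatrix}1&-2t\\ t&0\end{pmatrix}.$$

As $t\to0$, these tend to $0$ and $F'(0)$. The first column of $H_k$ remains parallel to $(0,1)^T$, so $x^k=(0,v_k)^T$. With $\theta_k=1$, method (7) is the secant method for $v^2=0$, which gives $v_1=t/2$ and $1/v_{k+1}=1/v_k+1/v_{k-1}$. Thus $v_{k+1}/v_k\in[1/2,2/3]$. Since $\tau_k=-v_{k+1}^2/v_k^2$, the safeguard is indeed inactive. The convergence is only linear.

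## 3 The Superlinear Rate of Convergence of the BFGS Method

In this section $F=\nabla f$. Given $x^0$ and a symmetric positive definite matrix $B_0$, we put $d^k=-B_k^{-1}F_k$ and $s^k=\alpha_kd^k$. Omitting the index $k$, the update is

$$B^+=B-\frac{Bss^TB}{s^TBs}+\frac{yy^T}{s^Ty}+\xi\,(s^TBs)\,ww^T,\qquad w=\frac{y}{s^Ty}-\frac{Bs}{s^TBs}. \tag{13}$$

The parameter $\xi=\xi_k\in[0,1]$ is arbitrary. BFGS corresponds to $\xi=0$ and DFP to $\xi=1$.

Fix $0<c_1<1/2$, $c_1<c_2<1$ and $\omega\in(0,1)$, and consider the conditions

$$f(x^k+\alpha d^k)\le f(x^k)+c_1\alpha F_k^Td^k, \tag{14}$$

$$F(x^k+\alpha d^k)^Td^k\ge c_2F_k^Td^k. \tag{15}$$

The *Armijo rule* takes the first of $1,\omega,\omega^2,\dots$ that satisfies (14). The *Wolfe rule* takes any $\alpha_k>0$ that satisfies (14) and (15), with $\alpha_k=1$ whenever this is allowed.

**Assumption 3.1** *Assumption 2.1 holds and $A_*=\nabla^2f(x^*)$ is positive semidefinite. If the Wolfe rule is used, then $f(x^k)\ge f(x^*)$ for all $k$.*

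The last condition excludes a long step to a distant region with lower function values. It is automatic if $x^*$ is a global minimizer or an accumulation point of $\{x^k\}$.

The constants in the following lemmas depend only on $b,c,L,c_1,c_2,\omega$ and the stated eigenvalue bounds. In particular, they do not depend on $n$.

**Lemma 3.1** *Under Assumption 3.1 there are $\varepsilon,C>0$ such that $F'(z)\succeq0$ and $f(z)=f(x^*)$ for all $z\in X^*\cap N(x^*,\varepsilon)$, and*

$$\|F(x)\|^2/C\le f(x)-f(x^*)\le C\|F(x)\|^2\qquad\forall x\in N(x^*,\varepsilon). \tag{16}$$

**Proof.** The eigenvalues of $F'(z)$ are at least $-L\|z-x^*\|>-c$. By Lemma 2.1 (c), they are nonnegative.

Consider two solutions near $x^*$ at distance $d\le c/L$. At their midpoint, $\|F\|\le Ld^2/8$. By the error bound, some solution lies within $2d/3$ of both. Starting from $x^*$ and $z$, with $d=\|z-x^*\|$, repeat this subdivision $j$ times. We obtain a chain of solutions in $N(x^*,3d)$ with $2^j$ links, each of length at most $(2/3)^jd$. The gradient vanishes at both ends of each link, so

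$$|f(z)-f(x^*)|\le2^j(L/2)(4/9)^jd^2\to0.$$

Now let $z$ be a solution nearest to $x$, and put $e:=x-z$ and $A:=F'(z)$. We have $c\|e\|\le\|F(x)\|\le L\|e\|$ and $f(x)-f(z)\le L\|e\|^2/2$. For small $\varepsilon$, we also have $\|Ae\|\ge c\|e\|/2$. Hence $e^TAe\ge\|Ae\|^2/L\ge c^2\|e\|^2/(4L)$, and

$$f(x)-f(z)\ge\tfrac12e^TAe-\tfrac L6\|e\|^3\ge\frac{c^2}{16L}\|e\|^2.$$

These inequalities give (16). □

**Lemma 3.2** *Let Assumption 3.1 hold and let $0<\lambda\le\Lambda$. There are $\varepsilon,C>0$, $\beta\ge1$ and $q\in(0,1)$ with the following property. If $x^0\in N(x^*,\varepsilon)$ and*

$$\lambda I\preceq B_k\preceq\Lambda I \tag{17}$$

*for all $k<K$, then $(s^k)^Ty^k>0$ and $\|s^k\|\le C\|F_k\|$ for $k<K$, and the hypotheses of Lemma 2.2 hold with $\eta=C\|F_0\|$.*

**Proof.** First consider one step from a point $x^k\in N(x^*,\varepsilon')$, where $\varepsilon'$ is small. By (17),

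$$-F_k^Ts^k\ge\sqrt{\lambda/\Lambda}\,\|F_k\|\,\|s^k\|. \tag{18}$$

Under the Armijo rule, $\|s^k\|\le\|F_k\|/\lambda$. Since (14) holds for $\alpha\le\min\{1,\lambda/L\}$, we also have $\alpha_k\ge\min\{1,\omega\lambda/L\}$.

Under the Wolfe rule, (14) and (16) give $-c_1F_k^Ts^k\le f(x^k)-f(x^*)\le C\|F_k\|^2$. By (18), $\|s^k\|\le C\|F_k\|$. The step therefore stays in $N(x^*,b)$, and (15) gives $\alpha_k\ge(1-c_2)\lambda/L$.

In both cases $f(x^k)-f(x^{k+1})\ge\|F_k\|^2/C$. By (16), there is $q\in(0,1)$ such that

$$f(x^{k+1})-f(x^*)\le q^2\,(f(x^k)-f(x^*)).$$

Lemma 2.1 (a) and (18) show that $\|(I-\Pi_*)s^k\|\ge(\sqrt{\lambda/\Lambda}-C\varepsilon')\|s^k\|$. By Lemma 2.1 (c),

$$(s^k)^Ty^k\ge c\|(I-\Pi_*)s^k\|^2-C\varepsilon'\|s^k\|^2\ge\|s^k\|^2/C.$$

Together with (17) and $\|y^k\|\le L\|s^k\|$, this shows that (13) has the form (3) for a suitable $\beta$.

As long as the iterates stay in $N(x^*,\varepsilon')$, (16) gives $\|s^k\|\le C\|F_k\|\le Cq^k\|F_0\|$. The sum of these bounds is at most $C\varepsilon$. Hence the iterates do stay there if $\varepsilon$ is small enough. □

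For symmetric positive definite matrices $M$ and $B$, let

$$\psi_M(B):=\mathrm{tr}(M^{-1}B)-\log\det(M^{-1}B)-n\ge0.$$

This function was introduced by Byrd and Nocedal [7]. The next lemma is a form of known estimates [6, 7, 21], and we include its proof for completeness.

**Lemma 3.3** *Let $0<\lambda\le\Lambda$. There are $\sigma_0,C>0$ with the following property. Let $B$ and $M$ be symmetric with eigenvalues in $[\lambda,\Lambda]$, and let $\|y-Ms\|\le\sigma\|s\|$ with $s\ne0$ and $\sigma\le\sigma_0$. Then the matrix $B^+$ in (13) satisfies:*

(a) *if $aM\preceq B\preceq a'M$ with $a\le1\le a'$, then $(a-C\sigma)M\preceq B^+\preceq(a'+C\sigma)M$;*

(b) *$\psi_M(B^+)\le\psi_M(B)-\|(B-M)s\|^2/(C\|s\|^2)+C\sigma$.*

**Proof.** Let $\hat B$ be the result of (13) with $y$ replaced by $Ms$. For $\sigma\le\lambda/2$, all denominators are at least $\lambda\|s\|^2/2$. Hence $\|B^+-\hat B\|\le C\sigma$. The range of $B^+-\hat B$ is contained in the span of $y$, $Ms$ and $Bs$, so its rank is at most three.

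Formula (13) is invariant under linear changes of variables and under a common scaling of $s$ and $y$. To study $\hat B$, we may thus assume $M=I$ and $s=(1,0,\dots,0)^T$. Write

$$B=\begin{pmatrix}t&g^T\\ g&T\end{pmatrix},\qquad S:=T-\frac{gg^T}{t}.\qquad\text{Then}\qquad \hat B=\begin{pmatrix}1&0\\0&S+\xi gg^T/t\end{pmatrix}.$$

The lower block of $\hat B$ lies between $S$ and $T$. Since $T$ and $S^{-1}$ are principal submatrices of $B$ and $B^{-1}$, we obtain $aI\preceq\hat B\preceq a'I$. This proves (a). Moreover,

$$\psi_I(B)-\psi_I(\hat B)=t-1-\log t+(1-\xi)\frac{\|g\|^2}{t}+\log\Big(1+\xi\frac{g^TS^{-1}g}{t}\Big)\ge\frac{(t-1)^2+\|g\|^2}{C},$$

because $t,t^{-1},\|g\|,\|S\|$ and $\|S^{-1}\|$ are bounded. The last numerator is $\|(B-I)s\|^2$.

Finally, for small $\sigma_0$, the gradient of $\psi_M$ is bounded in the spectral norm on the segment from $\hat B$ to $B^+$. Since $B^+-\hat B$ has rank at most three, $|\psi_M(B^+)-\psi_M(\hat B)|\le C\sigma$. This proves (b). □

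**Lemma 3.4** *Let Assumption 3.1 hold and let $0<\lambda\le\Lambda$. There are $\varepsilon,C>0$ with the following property. If $x^0\in N(x^*,\varepsilon)$ and (17) holds for all $k$, then $\alpha_k=1$ for large $k$, and $\{x^k\}$ converges Q-superlinearly to a local minimizer of $f$. Moreover, the matrix $M$ given by Lemma 2.2 with $K=\infty$ is positive definite, and*

$$\sum_{k\ge0}\frac{\|F_{k+1}\|^2}{\|F_k\|^2}\le C(1+\psi_M(B_0)). \tag{19}$$

**Proof.** By Lemma 3.2, we may apply Lemma 2.2 with $\eta=C\|F_0\|$. By Lemma 3.1, the limit $z$ is a local minimizer and $A\succeq0$. For a unit vector $v$, Lemma 2.1 (c) and (4) give

$$v^TMv\ge c\|(I-\Pi)v\|^2+\|Wv\|^2,\qquad \|Wv\|\ge\lambda\|\Pi v\|-\Lambda\|(I-\Pi)v\|-C\eta.$$

For small $\varepsilon$, either $\|(I-\Pi)v\|\ge\lambda/(4\Lambda)$ or $\|Wv\|\ge\lambda/4$. Hence the eigenvalues of $M$ lie in $[1/C,C]$.

Put $e_k:=\|(B_k-M)s^k\|/\|s^k\|+\eta q^k$. Summing Lemma 3.3 (b) and using (5), we obtain

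$$\sum_{k\ge0}e_k^2\le C(1+\psi_M(B_0)).$$

By (2) and (4), the segment from $x^k$ to $x^k+d^k$ lies within $C\eta q^k$ of $z$. Since $d^k$ is parallel to $s^k$, (5) gives $\|(A-B_k)d^k\|\le Ce_k\|d^k\|$. Therefore

$$\|F(x^k+td^k)-(1-t)F_k\|\le Ce_k\|d^k\|\qquad\forall t\in[0,1]. \tag{20}$$

Integrating along the segment, and then taking $t=1$, we get

$$f(x^k+d^k)-f(x^k)\le\tfrac12F_k^Td^k+Ce_k\|d^k\|^2,\qquad F(x^k+d^k)^Td^k\ge-Ce_k\|d^k\|^2.$$

Since $F_k^Td^k\le-\lambda\|d^k\|^2$, there is a constant $\bar e>0$ such that the unit step satisfies (14) and (15) whenever $e_k\le\bar e$. In that case $\alpha_k=1$, and (20) gives

$$\|F_{k+1}\|\le Ce_k\|F_k\|.$$

If $e_k>\bar e$, the same inequality holds with a larger $C$, because $\|F_{k+1}\|\le\|F_k\|+L\|s^k\|\le C\|F_k\|$. This proves (19). The remaining assertions follow from $e_k\to0$ and Lemma 2.3. □

It remains to show that the method maintains (17) by itself. This gives our main theorem.

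**Theorem 3.1** *Let Assumption 3.1 hold and let $B_0$ be symmetric positive definite. There are $\varepsilon,C>0$, depending only on $b,c,L,c_1,c_2,\omega$ and the extreme eigenvalues of $B_0$, such that the following holds for every $x^0\in N(x^*,\varepsilon)$. All updates (13) are well defined, the eigenvalues of $B_k$ stay in $[1/C,C]$, and $\alpha_k=1$ for large $k$. The sequence $\{x^k\}$ converges Q-superlinearly to a local minimizer of $f$, and*

$$\|\nabla f(x^k)\|\le(Cr/k)^{k/2}\|\nabla f(x^0)\|\qquad\forall k\ge1. \tag{21}$$

**Proof.** After a linear change of variables, we may assume $B_0=I$. Put $\lambda:=c/(8L)$ and $\Lambda:=8L/c$. We prove (17) by induction. It holds for $k=0$.

Suppose that it holds for $k<K$. By Lemma 3.2, $B_K$ is well defined and Lemma 2.2 applies with $\eta\le C\varepsilon$. The eigenvalues of $A_*+\Pi_*$ lie in $[c,L]$. By (6), those of $M$ lie in $[c/2,2L]$ if $\varepsilon$ is small. Thus

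$$\frac1{2L}M\preceq B_0\preceq\frac2cM.$$

Apply Lemma 3.3 (a) for $k=0,\dots,K-1$. By (5), the errors sum to at most $C\varepsilon$, where $C$ does not depend on $K$. For small $\varepsilon$, it follows that

$$\lambda I\preceq\frac1{4L}M\preceq B_K\preceq\frac4cM\preceq\Lambda I.$$

This completes the induction, so Lemma 3.4 applies.

To obtain (21), take $M$ for $K=\infty$ and write

$$M-I=\big(A-(I-\Pi)\big)+(W^TW-\Pi).$$

The first term has rank at most $r$ and norm at most $L+1$. By (4), the second has Frobenius norm at most $C\eta$. Hence $\psi_M(I)\le C\|M-I\|_F^2\le Cr$. Now (21) follows from (19) and the arithmetic-geometric mean inequality. □

If BFGS with the Wolfe rule converges to a minimizer where the Hessian is positive definite and locally Lipschitz continuous, then it converges superlinearly, whatever $x^0$ and $B_0$ may be [19]. This stronger statement is false under an error bound.

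**Example 3.1** Let $t\approx0.6823$ be the real root of $t^3+t=1$. Choose a smooth function $a$ on $(0,\infty)$ with

$$a(tv)=-t^2a(v),\qquad a(1)=t^5-1,\qquad a'(1)=-1,\qquad a(1-t^5)=-1.$$

This is possible because $t<1-t^5<1$. Let $\chi$ be smooth, compactly supported, and equal to one on $[-1,1]$. Put $\Phi(u,v):=a(v)\chi(u/v)$ for $v>0$, and $\Phi(u,v):=0$ otherwise. Define

$$f(u,v):=\tfrac12(u-\Phi(u,v))^2.$$

The function $\Phi$ is smooth away from the origin, and $\Phi(tx)=-t^2\Phi(x)$. Its $j$-th derivatives are therefore $O(\|x\|^{2-j})$. It follows that $\nabla^2f$ is locally Lipschitz continuous. Near the origin, $\partial_u(u-\Phi)\ge1/2$, so the error bound holds there. The origin is a global minimizer.

Consider $x^k:=(t^5(-t^2)^k,\ t^k)^T$. Direct calculation gives

$$f(x^k)=\tfrac12t^{4k},\qquad F_k=((-t^2)^k,\ t^{3k})^T,\qquad s^k=-(t^4(-t^2)^k,\ t^{k+3})^T,$$

$$F_{k+1}^Ts^k=0,\qquad -F_k^Ts^k=t^{4k}(t^3+t^4),\qquad y^k=-t^{-5}F_{k+2}.$$

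Put $G_k:=F_kF_k^T/(-F_k^Ts^k)$ and $B_k:=t^{-2}(G_k+G_{k+1})$. Then $B_k$ is positive definite and $B_ks^k=-t^{-2}F_k$, so $d^k=t^2s^k$. The BFGS update subtracts $t^{-2}G_k$ and adds $t^{-2}G_{k+2}$, and thus produces $B_{k+1}$.

The unit step is rejected, since $f(x^k+d^k)=(1+t^5-t^6)^2f(x^k)>f(x^k)$. The step $\alpha_k=t^{-2}$ satisfies (15) because $F_{k+1}^Ts^k=0$. It satisfies (14) because $1-t^4>t^3+t^4$.

Hence $\{x^k\}$ is generated by BFGS with the Wolfe rule, and it converges only linearly. Every tail is also such a sequence, so the radius in Theorem 3.1 must depend on $B_0$.

## 4 Global Convergence

Examples 2.1 and 3.1 show that a matrix inherited from early iterations can destroy superlinear convergence. We prevent this by restarts, which also give global convergence.

For equations, assume that $F$ is continuously differentiable, and let $\phi(x):=\frac12\|F(x)\|^2$. We combine (7) with the line search scheme of [23], using the parameter $\mu=\|F(x)\|$ of [10].

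**Broyden's method with LMM restarts**

**Step 0:** Choose $c_1,\omega,\gamma\in(0,1)$ and $x^0\in R^n$. Set $k:=0$.

**Step 1:** Set $l:=k$, $\mu:=\|F_k\|$, $J:=F'(x^k)$, $H_k:=(J^TJ+\mu I)^{-1}J^T$ and $\Sigma:=0$.

**Step 2:** Set $d:=-H_kF_k$ and $\rho:=\|F(x^k+d)\|/\|F_k\|$. If

$$\|d\|\le\|F_k\|/\sqrt\mu\qquad\text{and}\qquad\Sigma+\rho^2\le\gamma^2, \tag{22}$$

then set $x^{k+1}:=x^k+d$, compute $H_{k+1}$ by (7), set $\Sigma:=\Sigma+\rho^2$ and $k:=k+1$, and repeat Step 2.

**Step 3:** If $k=l$, obtain $x^{k+1}$ by the Armijo rule for $\phi$ along $d$, and set $k:=k+1$. In either case, go to Step 1.

We assume that $\nabla\phi(x^k)\ne0$ for all $k$, since otherwise a stationary point has been found.

**Theorem 4.1** *Every accumulation point of the sequence generated by this algorithm is stationary for $\phi$. If an accumulation point $x^*$ solves (1) and satisfies Assumption 2.1, then Step 1 is executed only finitely many times, and $\{x^k\}$ converges to $x^*$ Q-superlinearly.*

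**Proof.** The sequence $\{\|F_k\|\}$ decreases. If it tends to zero, every accumulation point is a solution. Otherwise (22) holds only finitely often, and the method eventually consists of LMM steps with the Armijo rule. Along any convergent subsequence, the matrices $J^TJ+\mu I$ are then bounded and uniformly positive definite. The directions are thus gradient related, and every accumulation point is stationary by [3, Proposition 1.2.1].

Let $x^*$ be as in the second assertion, and suppose that Step 1 is executed infinitely often. Since $\|F_k\|\le\mu$, a step accepted in Step 2 has length at most $\|F_k\|^{1/2}$. It also satisfies $\|F_{k+1}\|\le\gamma\|F_k\|$. Hence the first restart at or after index $k$ takes place within $\|F_k\|^{1/2}/(1-\sqrt\gamma)$ of $x^k$. Restarts therefore occur arbitrarily close to $x^*$.

At such a restart point, $J$ is within $L\mu/c$ of the Jacobian at a nearest solution. By Lemma 2.1, $J$ has $r$ singular values that are at least $c/2$, and the others are at most $L\mu/c$. A singular value $\sigma$ of $J$ gives the singular value $\sigma/(\sigma^2+\mu)$ of $H_k$ and the eigenvalue $\sigma^2/(\sigma^2+\mu)$ of $H_kJ$. Consequently $\|H_k\|\le h:=2L/c$. As the restart point tends to $x^*$, we also have $H_kJ\to P_*$, and hence $H_kA_*\to P_*$.

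Choose a restart so close to $x^*$ that Theorem 2.2 applies and $2h\le1/\sqrt\mu$. All subsequent steps then satisfy (22), which is a contradiction.

Thus there is a last restart, after which (22) always holds with a fixed $\mu$. The conclusion follows from Lemma 2.3. □

For minimization, we use the method of Section 3 with the Wolfe rule and one additional test. Fix $\Lambda_0\ge2n$, and let $j$ count the restarts made so far. Before computing $d^k$, restart with $B_k:=I$ if

$$\mathrm{tr}\,B_k+\mathrm{tr}\,B_k^{-1}>\Lambda_0\big(1+\min\{j,\|F_k\|^{-1/2}\}\big). \tag{23}$$

Both $B_k$ and its inverse can be updated in $O(n^2)$ operations.

**Theorem 4.2** *Let $f$ be bounded below and have a Lipschitz continuous gradient. For every $x^0$ and every symmetric positive definite $B_0$, the method with test (23) satisfies $\nabla f(x^k)\to0$. If an accumulation point $x^*$ is a local minimizer satisfying Assumption 2.1, then only finitely many restarts occur, and $\{x^k\}$ converges to $x^*$ Q-superlinearly.*

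**Proof.** Condition (15) gives $(s^k)^Ty^k>0$, so all $B_k$ are positive definite. Let $\vartheta_k$ be the angle between $d^k$ and $-F_k$. By (18) and the restart test,

$$\cos\vartheta_k\ge\frac{1}{\Lambda_0(1+\|F_k\|^{-1/2})}.$$

Zoutendijk's theorem [18, Theorem 3.2] states that $\sum\|F_k\|^2\cos^2\vartheta_k<\infty$. Hence $F_k\to0$.

Let $x^*$ be as stated. Then $\Delta_k:=f(x^k)-f(x^*)$ decreases to zero, and Assumption 3.1 holds. When $x^k$ is near $x^*$, (14) and (16) give

$$\Delta_k-\Delta_{k+1}\ge\|s^k\|\,\|F_k\|^{3/2}/C\ge\|s^k\|\,\Delta_k^{3/4}/C.$$

By concavity, $\|s^k\|\le C(\Delta_k^{1/4}-\Delta_{k+1}^{1/4})$. As in [1], we sum this inequality from an iterate close to $x^*$. The sequence then stays near $x^*$ and has finite length, so $x^k\to x^*$.

Suppose that there are infinitely many restarts. Then the right-hand side of (23) tends to infinity. After a restart close to $x^*$, Theorem 3.1 with $B_0=I$ bounds the left-hand side by a fixed constant. A sufficiently late restart is therefore the last one, which is a contradiction.

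After the last restart, $j$ is fixed, so (17) holds for some $\lambda$ and $\Lambda$. Lemma 3.4 applied to a tail of the sequence completes the proof. □

## 5 Application to Least Squares and Complementarity Problems

We first consider $f(x)=\frac12\|Q(x)\|^2$, where $Q:R^n\to R^p$ is three times continuously differentiable and $p<n$. The Hessian of $f$ is singular at every zero of $Q$. Theorem 3.1 gives a condition for fast convergence that refers only to a ball around the initial point.

**Theorem 5.1** *Let $\sigma\in(0,1]$. There are $\varepsilon,C>0$, depending only on $\sigma$ and the line search constants, with the following property. Suppose that, on $N(x^0,\rho)$, the $p$ singular values of $Q'(x)$ lie in $[\sigma,1]$, and*

$$\|Q''(x)\|\le1/\rho,\qquad \|Q'''(x)\|\le1/\rho^2.$$

*If $\|Q(x^0)\|\le\varepsilon\rho$, then the method of Section 3 with $B_0=I$ and either step size rule converges Q-superlinearly to a zero of $Q$, and (21) holds with $r=p$.*

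**Proof.** Replacing $Q(x)$ by $Q(\rho x)/\rho$ only rescales the iterates, so we may assume $\rho=1$. Along the flow $\dot x=-Q'(x)^+Q(x)$, where $+$ denotes the pseudoinverse, $Q$ decays like $e^{-t}$. The trajectory from $x$ therefore reaches a zero within length $\|Q(x)\|/\sigma$, provided this is less than the distance from $x$ to the boundary of $N(x^0,1)$.

For $\varepsilon\le\sigma/4$, this gives a zero $x^*\in N(x^0,\varepsilon/\sigma)$. For $x\in N(x^*,\sigma/4)$, it also gives

$$\mathrm{dist}(x,X^*)\le\|Q(x)\|/\sigma\le\|\nabla f(x)\|/\sigma^2.$$

Thus Assumption 3.1 holds at the global minimizer $x^*$, with $b=\sigma/4$, $c=\sigma^2$, $L=4$ and $r=p$. The result follows from Theorem 3.1. □

The bound (21) here involves the number $p$ of equations, but not the number $n$ of unknowns.

Finally, consider the linear complementarity problem

$$x\ge0,\qquad Tx+a\ge0,\qquad x^T(Tx+a)=0,$$

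and its Fischer-Burmeister reformulation (1), in which the $i$-th component of $F(x)$ is

$$\sqrt{x_i^2+(Tx+a)_i^2}-x_i-(Tx+a)_i.$$

We use the following standard facts; see [23, Section 4] and the references there.

- The function $\phi$ is continuously differentiable, the generalized Jacobians $J\in\partial F(x)$ are bounded, and $\nabla\phi(x)=J^TF(x)$.
- If $T$ is a $P_0$ matrix, every stationary point of $\phi$ is a solution.
- The error bound holds at every solution.
- The mapping $F$ is smooth near a nondegenerate solution, that is, one with $x_i+(Tx+a)_i>0$ for all $i$.

With any $J\in\partial F(x^k)$ in Step 1, these facts supply everything used in the proof of Theorem 4.1. We obtain the following result.

**Theorem 5.2** *Let $T$ be a $P_0$ matrix. Every accumulation point of Broyden's method with LMM restarts solves the linear complementarity problem. If one accumulation point is nondegenerate, the whole sequence converges to it Q-superlinearly, and only finitely many restarts occur.* □

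The hypotheses are those of [23, Theorem 4.1], where a linear system is solved at every iteration. Here all but finitely many iterations require only $O(n^2)$ operations.

## References

[1] Absil, P.-A., Mahony, R., Andrews, B.: Convergence of the iterates of descent methods for analytic cost functions. SIAM Journal on Optimization 16, 531–547 (2005).

[2] Behling, R., Iusem, A.: The effect of calmness on the solution set of systems of nonlinear equations. Mathematical Programming 137, 155–165 (2013).

[3] Bertsekas, D.P.: Nonlinear Programming. Belmont: Athena Scientific 1995.

[4] Broyden, C.G.: A class of methods for solving nonlinear simultaneous equations. Mathematics of Computation 19, 577–593 (1965).

[5] Broyden, C.G., Dennis, J.E., Moré, J.J.: On the local and superlinear convergence of quasi-Newton methods. Journal of the Institute of Mathematics and its Applications 12, 223–245 (1973).

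[6] Byrd, R.H., Liu, D.C., Nocedal, J.: On the behavior of Broyden's class of quasi-Newton methods. SIAM Journal on Optimization 2, 533–557 (1992).

[7] Byrd, R.H., Nocedal, J.: A tool for the analysis of quasi-Newton methods with application to unconstrained minimization. SIAM Journal on Numerical Analysis 26, 727–739 (1989).

[8] Decker, D.W., Kelley, C.T.: Broyden's method for a class of problems having singular Jacobian at the root. SIAM Journal on Numerical Analysis 22, 566–574 (1985).

[9] Dennis, J.E., Moré, J.J.: A characterization of superlinear convergence and its application to quasi-Newton methods. Mathematics of Computation 28, 549–560 (1974).

[10] Fan, J.Y., Yuan, Y.X.: On the quadratic convergence of the Levenberg-Marquardt method without nonsingularity assumption. Computing 74, 23–39 (2005).

[11] Fernández, D.: A quasi-Newton strategy for the sSQP method for variational inequality and optimization problems. Mathematical Programming 137, 199–223 (2013).

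[12] Gay, D.M.: Some convergence properties of Broyden's method. SIAM Journal on Numerical Analysis 16, 623–630 (1979).

[13] Jin, Q., Mokhtari, A.: Non-asymptotic superlinear convergence of standard quasi-Newton methods. Mathematical Programming 200, 425–473 (2023).

[14] Lee, C.-P., Wright, S.J.: Revisiting superlinear convergence of proximal Newton-like methods to degenerate solutions. arXiv:2602.10470 (2026).

[15] Mannel, F.: On the convergence of Broyden's method and some accelerated schemes for singular problems. arXiv:2111.12393 (2021).

[16] Martínez, M.A., Fernández, D.: On the local and superlinear convergence of a secant modified linear-programming-Newton method. Journal of Optimization Theory and Applications 180, 993–1010 (2019).

[17] Moré, J.J., Trangenstein, J.A.: On the global convergence of Broyden's method. Mathematics of Computation 30, 523–540 (1976).

[18] Nocedal, J., Wright, S.J.: Numerical Optimization, 2nd edition. New York: Springer 2006.

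[19] Powell, M.J.D.: Some global convergence properties of a variable metric algorithm for minimization without exact line searches, in: Nonlinear Programming (Cottle, R.W., Lemke, C.E., eds.) pp. 53–72, Providence: American Mathematical Society 1976.

[20] Rebjock, Q., Boumal, N.: Fast convergence to non-isolated minima: four equivalent conditions for $C^2$ functions. arXiv:2303.00096 (2023).

[21] Rodomanov, A., Nesterov, Y.: Rates of superlinear convergence for classical quasi-Newton methods. Mathematical Programming 194, 159–190 (2022).

[22] Walker, H.F., Watson, L.T.: Least-change secant update methods for underdetermined systems. SIAM Journal on Numerical Analysis 27, 1227–1262 (1990).

[23] Yamashita, N., Fukushima, M.: On the rate of convergence of the Levenberg-Marquardt method. Computing Supplementum 15, 239–249 (2001).
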